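# Exact Linearization of Analytic One-Dimensional Parabolic Systems with Distinct State-Dependent Diffusivities by Dynamic State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic extensions have recently been used to equalize the diffusion coefficients of coupled linear parabolic systems. This paper shows that they can also remove the dependence of the diffusion on the state. We consider systems $\partial_tx=F(z,x,\partial_zx,\partial_z^2x)$ on an interval, with all components actuated at one end. The function $F$ is analytic in the state and its derivatives and can be solved for $\partial_z^2x$. Its diffusion matrix is smoothly diagonalizable with simple positive eigenvalues. The controller consists of three integrators per input and of heat equations on intervals whose end points move with the state. The closed loop is equivalent to decoupled linear heat equations with integrators at their inputs. The equivalence preserves the output at the unactuated end and is a homeomorphism onto an open set. It covers all compatible $H^7$ states whose diffusion lengths lie below a freely chosen bound, with no smallness condition. If the total diffusion length differs between equilibria, no static or finite-dimensional controller with a well-posed loop achieves this.

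**Keywords.** Feedback linearization, quasilinear and fully nonlinear parabolic systems, dynamic controllers, distributed-parameter systems

## I. INTRODUCTION

Backstepping maps a boundary-controlled partial differential equation (PDE) into a simpler one by a change of state and a feedback, see [1], [2]. Static designs for coupled linear parabolic systems with distinct, spatially varying diffusion coefficients are given in [3] and [4]. Exact linearization is achieved for Volterra nonlinearities in [5] for parabolic and in [6] for hyperbolic equations, while [7] linearizes finite-dimensional Koopman models of semilinear parabolic systems. The flatness-based approach of [8] extends to quasilinear and semilinear equations [9], [10], where it provides open-loop controls along Gevrey trajectories. For state-dependent diffusion, closed-form linearizations exist for exceptional conductivities such as $(c_1+c_2x)^{-2}$, see [11], [12].

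The parabolic feedback designs above leave the diffusion coefficients unchanged. There is a structural reason for this. The total diffusion length $\sum_i\int_0^1\lambda_i^{-1/2}\,\mathrm dz$ determines the high-frequency decay of the transfer matrix, and static or finite-dimensional feedback does not alter that decay. If the coefficients $\lambda_i$ depend on the state, this length can vary with the operating point, whereas a linear system has only one.

In finite dimensions, flat systems are linearizable by dynamic feedback [13]. For linear parabolic systems, Gehring, Schwämmle, Irscheid and Deutscher [14] introduced an infinite-dimensional dynamic extension. They rescale each component until all share one diffusion coefficient, and they let the controller fill the missing intervals with heat equations.

We take up this idea and let the missing intervals depend on the state. Theorem 1 shows that this linearizes and decouples every fully actuated system satisfying the analyticity, spectral and solvability assumptions (A1)–(A3) below. The class includes quasilinear, cross-diffusion and fully nonlinear systems. The result holds on all compatible $H^7$ states with diffusion lengths below a design parameter. To the best of our knowledge, no exact feedback linearization was available even for the scalar equation $\partial_tx=\partial_z(k(x)\partial_zx)$ with a general analytic $k>0$.

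The proof builds on the correspondence between heat and wave equations known from linear control [15], [16], and on a product that is a form of the convolution used in Borel summation, see, e.g., [17]. The decisive property is that the product of two functions vanishing at the origin is one derivative smoother than its factors. In the spirit of Bony's paralinearization [18], this turns the plant into a wave system that is semilinear once the current state is given.

*Notation:* Primes and superscripts $(k)$ denote derivatives with respect to $\xi$. We write $D=\partial_\xi^2$, and $\mathrm d_z$ is the total derivative with respect to $z$. For fixed $M>0$, $\mathcal A^m$ is the space of even, scalar- or vector-valued functions in $H^m(-M,M)$. With $\|\cdot\|_a$ the norm of $L^2(-a,a)$, let

$$|V|_{m,a}^2=\sum_{k<m}|V^{(k)}(0)|^2+\|V^{(m)}\|_a^2,\qquad |V|_m=|V|_{m,M}.$$

A map is *causal* if its values on each $[-a,a]$ depend only on its arguments on $[-a,a]$. Bounds and Lipschitz estimates for a causal map carry over from $a=M$ to all $a\le M$ with the same constants. To see this, set the highest derivative of each argument to zero outside $[-a,a]$.

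## II. SYSTEM DESCRIPTION AND OBJECTIVE

We first define the system class and then identify the obstruction that calls for an infinite-dimensional controller.

### A. System Definition

Consider

$$
\begin{aligned}
\partial_tx(z,t)&=F\big(z,x,\partial_zx,\partial_z^2x\big),\\
\partial_zx(0,t)&=Q_0x(0,t),\\
\partial_zx(1,t)&=Q_1x(1,t)+u(t)
\end{aligned}\tag{1}
$$

for $z\in[0,1]$, with state $x(z,t)\in\mathbb R^n$, input $u(t)\in\mathbb R^n$ and output $y(t)=x(0,t)$. The matrices $Q_0,Q_1$ are arbitrary. The function $F(z,x,p,q)$ is defined on a relatively open set $\mathcal U\subset[0,1]\times\mathbb R^{3n}$, and we assume the following.

- **(A1)** Near each point, $F$ extends to a $C^\infty$ function of $z$ and of complex $(x,p,q)$ that is holomorphic in $(x,p,q)$.
- **(A2)** The diffusion matrix $\Lambda=\partial_qF$ satisfies $L\Lambda L^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with a smooth real matrix $L$ on $\mathcal U$ and $\lambda_1>\dots>\lambda_n>0$.
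- **(A3)** $F$ is injective in $q$.

For quasilinear systems $F=\Lambda(z,x,p)q+f(z,x,p)$, (A3) follows from (A2). For $n=1$, (A2) just says $\partial_qF>0$.

Let $\sigma_i=\lambda_i^{-1/2}$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Evaluating these along a profile $x(\cdot)$ gives

$$\phi_i(z)=\int_0^z\sigma_i\,\mathrm d\zeta,\qquad \ell_i(x)=\phi_i(1).\tag{2}$$

The numbers $\ell_1<\dots<\ell_n$ are the *diffusion lengths* of $x$.

### B. Static State Feedback

Linearize (1) at an equilibrium $x^*$, and let $X(s)$ be the transfer function from the input to the state. Suppose that the linearized controller is $\hat u=K_x(s)\hat x+K_v(s)\hat v$, where $K_v$ is rational, as it is for static and finite-dimensional controllers, and $\det K_v\not\equiv0$. We call the loop *well-posed* if $I-K_xX$ and its inverse grow at most polynomially as $s\to+\infty$.

**Proposition 1.** *For such a controller with a well-posed loop, the transfer matrix $H$ from $v$ to $y$ satisfies*

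$$\log|\det H(s)|=-\sqrt s\,\sum_i\ell_i(x^*)+O(\log s),\qquad s\to+\infty.\tag{3}$$

*Proof.* The characteristic roots $\pm\sigma_i$ are real and distinct. By the Birkhoff–Langer theorem [19], the Laplace-transformed equation therefore has solutions

$$e^{\pm\sqrt s\phi_i(z)}\big(c_i^\pm(z)+O(s^{-1/2})\big).$$

Their $z$-derivatives have the same form with the extra factor $\pm\sqrt s\,\sigma_i$. The $c_i^\pm$ are nonzero eigenvectors of $\Lambda$ for $\lambda_i$, and we normalize $c_i^+(0)=c_i^-(0)$.

Collect these solutions in matrices $\Phi_\pm$. The condition at $z=0$ selects $\Phi=\Phi_++\Phi_-(I+O(s^{-1/2}))$. Both $\Phi(0)$ and

$$s^{-1/2}\big(\partial_z\Phi(1)-Q_1\Phi(1)\big)\operatorname{diag}(e^{-\sqrt s\ell_i})$$

tend to invertible matrices. Hence the plant transfer matrix $H_0$ satisfies (3), and so does $H=H_0(I-K_xX)^{-1}K_v$. ∎

No such controller can therefore produce the same linear input-output behavior near two equilibria with different total diffusion lengths.

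### C. Dynamic State Feedback

For a design parameter $M>0$, the target system is

$$\partial_tw=w'',\qquad w'(0,t)=0,\qquad \partial_t^3w'(M,t)=v(t),\qquad y(t)=w(0,t).\tag{4}$$

It consists of $n$ independent channels, each with the transfer function $1/(s^3\sqrt s\sinh(M\sqrt s))$.

A *solution* of (4) is a curve $w\in C([0,t_1);\mathcal A^7)$ with $\partial_tw=w''$ such that, for $t>0$, $w^{(7)}$ is jointly continuous and $w^{(7)}(M,t)=v(t)$. Equivalently, $w^{(6)}$ solves a Neumann heat equation in $H^1$ and $\dddot y=w^{(6)}(0,t)$. Thus each initial state and each continuous $v$ determine a unique global solution.

The design has four steps.

1. A preliminary transformation removes $Q_0,Q_1$ and solves the PDE for $\partial_z^2x$.
2. The time derivatives of the state are encoded in a function of the homogenized coordinate $\xi$, which obeys a wave system.
3. The state is completed by controller states on $(\ell_i(x),M)$, which makes the passage to $w$ invertible.
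4. A feedback joins plant and controller at the moving points $\ell_i(x)$.

## III. DESIGN OF DYNAMIC CONTROLLERS

Assumptions (A1)–(A3) are in force throughout this section.

### A. Preliminary Transformation

The new state $e^{-Q_0z}x$ and the new input $e^{-Q_0}(u+(Q_1-Q_0)x(1,t))$ preserve the assumptions, the diffusion lengths and the output. We may therefore take $Q_0=Q_1=0$.

By (A3) and the implicit function theorem, the PDE is equivalent to

$$\partial_z^2x=G(z,x,\partial_zx,\partial_tx).\tag{5}$$

The function $G$ has the regularity in (A1), and its derivative in the last argument is $\Lambda^{-1}$.

Write $x_k$ and $p_k$ for the formal derivatives $\partial_t^kx$ and $\partial_t^k\partial_zx$, and set

$$j=(x_0,p_0,x_1,p_1,x_2,p_2,x_3).$$

With $G_k(z,j)$ the $k$th formal time derivative of $G(z,x_0,p_0,x_1)$, we have

$$\mathrm d_zx_k=p_k,\qquad \mathrm d_zp_k=G_k(z,j),\qquad k=0,1,2.\tag{6}$$

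For $k\ge1$, $G_k$ equals $\Lambda^{-1}x_{k+1}$ plus a function of earlier entries of $j$. Hence (6) relates $j$ and $(x,\partial_zx,\dots,\partial_z^6x)$ by a triangular diffeomorphism. Profiles $x\in H^7$ thus correspond homeomorphically to solutions $j\in H^1$ of (6). Along a solution $x\in C([0,t_1);H^7)$ of the PDE,

$$x_k\in C^1\big([0,t_1);H^{5-2k}\big),\qquad \partial_tx_k=x_{k+1},\qquad k=0,1,2.\tag{7}$$

The set $\mathcal X$ of plant states consists of all $x\in H^7(0,1)^n$ such that

- $(z,x,\partial_zx,\partial_z^2x)\in\mathcal U$ for all $z$,
- the compatibility conditions $p_0(0)=p_1(0)=p_2(0)=0$ hold,
- $\ell_n(x)<M$.

We regard $L$ and $\Sigma$ as functions of $(z,x_0,p_0,x_1)$. The $i$th row of $L$ at $z=0$ is denoted by $h_i$.

### B. Homogenization

For the heat equation, an output $y(t)$ belongs to the profile $\sum_k\partial_t^ky(0)\,\xi^{2k}/(2k)!$, see [8]. This correspondence turns $\partial_t$ into $D$ and $e^{-\omega^2t}$ into $\cos\omega\xi$. To carry products along, extend $V,W\in\mathcal A^1$ to even functions in $H^1(\mathbb R)$, write $V=\int_0^\infty\hat V(\omega)\cos\omega\xi\,\mathrm d\omega$, and define

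$$(V\star W)(\xi)=\int_0^\infty\!\!\int_0^\infty\hat V(\omega)\hat W(\nu)\cos\big(\xi\sqrt{\omega^2+\nu^2}\big)\,\mathrm d\omega\,\mathrm d\nu.\tag{8}$$

Multiplication by $t$ becomes $(TV)(\xi)=\frac\xi2\int_0^\xi V$, which maps $\mathcal A^m$ boundedly into $\mathcal A^{m+1}$.

**Lemma 1.**

*(a) The product is causal, independent of the extensions, commutative and associative, with unit $1$. Evaluation at $0$ is multiplicative, and $D$ obeys the Leibniz rule on $\mathcal A^3$. If $V=0$ for $|\xi|<a$ and $W=0$ for $|\xi|<b$, then $V\star W=0$ for $|\xi|<\sqrt{a^2+b^2}$.*

*(b) For $\kappa\in\{0,1,2\}$ and $m\ge2\kappa+1$, the map*

$$(V,W)\mapsto V\star W-\sum_{k<\kappa}\big(V^{(2k)}(0)\,T^kW+W^{(2k)}(0)\,T^kV\big)$$

*is bounded from $\mathcal A^m\times\mathcal A^m$ to $\mathcal A^{m+\kappa}$.*

*(c) If $m\ge3$ and $V_1,\dots,V_k\in\mathcal A^m$ vanish at $0$, then*

$$|V_1\star\dots\star V_k|_m\le C^k(k!)^{-1/2}\prod_i|V_i|_m.$$

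*Proof.* (a) Formula (8) makes sense for cosine transforms of finite measures. It is the convolution induced by the commutative and associative operation $\sqrt{\omega^2+\nu^2}$, which gives the algebraic rules.

Next, solve the wave equation in the plane with initial value $V(\xi_1)W(\xi_2)$ and zero velocity. Its value at the origin at time $\xi$ is (8). Finite propagation speed gives the support property. The case $b=0$ gives causality and independence of the extensions.

(b) Use bounded extensions to $H^m(\mathbb R)$. By symmetry, it suffices to treat the part $\nu\ge\omega$ of (8). This part equals $\int\hat V(\omega)E_\omega(\omega^2)\,\mathrm d\omega$, where

$$E_\omega(\theta)=\int_\omega^\infty\hat W(\nu)\cos\big(\xi\sqrt{\theta+\nu^2}\big)\,\mathrm d\nu .$$

For $0\le\theta\le\omega^2\le\nu^2$, the substitution $\nu\mapsto\sqrt{\theta+\nu^2}$ changes $\nu$ and $\mathrm d\nu$ by factors between $1/\sqrt2$ and $\sqrt2$. Plancherel's theorem gives $|E_\omega(\theta)|_m\le C|W|_m$.

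Direct differentiation shows $\partial_\theta E_\omega=-TE_\omega$. By Taylor's formula,

$$\Big|E_\omega(\omega^2)-\sum_{k<\kappa}(-\omega^2T)^kE_\omega(0)\Big|_{m+\kappa}\le C\omega^{2\kappa}|W|_m.$$

The function $W-E_\omega(0)$ contains only frequencies below $\omega$. Replacing $E_\omega(0)$ by $W$ in the $k$th term therefore costs at most $C\omega^{2k}(1+\omega)^{\kappa-k}|W|_m$. It remains to integrate against $\hat V$, using

$$\int(1+\omega)^{2\kappa}|\hat V|\,\mathrm d\omega\le C|V|_m,\qquad \int(-\omega^2)^k\hat V\,\mathrm d\omega=V^{(2k)}(0).$$

(c) Let $\Pi_k=V_1\star\dots\star V_k$. Part (b) with $\kappa=1$ and causality give

$$|\Pi_{k+1}^{(m)}(\xi)|\le C|\Pi_{k+1}|_{m+1,|\xi|}\le C|V_{k+1}|_m|\Pi_k|_{m,|\xi|}.$$

For $k\ge m$, the derivatives of $\Pi_k$ of order below $m$ vanish at $0$, by the Leibniz rule and density. Hence

$$|\Pi_{k+1}|_{m,a}^2\le C|V_{k+1}|_m^2\int_0^a|\Pi_k|_{m,b}^2\,\mathrm db,$$

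and iteration proves the claim. ∎

We can now insert functions of $\xi$ into $G$. Let $Z$ be $\mathbb R^{3n}$-valued, with $Z_0=Z(0)$ in the domain of $G(z,\cdot)$. Suppressing $z$, set

$$G[Z]=\sum_{\mathbf k\in\mathbb N_0^{3n}}\frac{\partial^{\mathbf k}G(Z_0)}{\mathbf k!}\,(Z-Z_0)^{\star\mathbf k}.$$

**Lemma 2.** *For $m\ge3$, this series converges for every such $Z\in\mathcal A^m$. It defines a smooth causal map with derivative $W\mapsto(\nabla G)[Z]\star W$. For $Z\in\mathcal A^5$, we have $DG[Z]=(\nabla G)[Z]\star DZ$. Moreover,*

$$G[Z]=\nabla G(Z_0)Z+K_1(Z),\tag{9}$$

$$G[Z]=\nabla G(Z_0)Z+\nabla^2G(Z_0)\big(Z''(0),TZ\big)+K_2(Z)\tag{10}$$

*with smooth causal maps $K_1:\mathcal A^3\to\mathcal A^4$ and $K_2:\mathcal A^5\to\mathcal A^7$. These maps and their derivatives are continuous in $z$. They are bounded when $Z$ is bounded and $(z,Z_0)$ stays in a compact subset of the domain of $G$.*

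*Proof.* The Taylor coefficients of $G$ grow at most geometrically, locally uniformly. By Lemma 1(c), the series and its termwise derivatives in $(Z_0,Z-Z_0)$ converge uniformly on the sets described. This gives smoothness and both chain rules.

By Lemma 1(b) with $\kappa=1$, the terms of degree at least two obey the same type of bound in $\mathcal A^{m+1}$, which proves (9).

For (10), take $m=5$ and $\kappa=2$. The quadratic terms give the displayed expression modulo $\mathcal A^7$. A term of higher degree has the form $V\star\Pi$ with $V(0)=\Pi(0)=\Pi''(0)=0$ and $\Pi\in\mathcal A^6$. It equals $V''(0)T\Pi\in\mathcal A^7$ plus a remainder in $\mathcal A^7$, again with summable bounds. ∎

In the new variable, the plant (5) becomes

$$\partial_zV=P,\qquad \partial_zP=G[Z],\qquad Z=(V,P,DV),\qquad P(0,\cdot)=0.\tag{11}$$

The plant profile will be $x=V(\cdot,0)$ and the target profile will be $w=V(0,\cdot)$. By causality, (11) makes sense on regions

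$$\Delta[a]=\{(z,\xi):|\xi|\le a(z)\}.$$

We describe $(V,P)\in\mathcal A^7\times\mathcal A^6$ by the vector $j$, with entries $x_k=V^{(2k)}(z,0)$ and $p_k=P^{(2k)}(z,0)$, and by

$$r=LP^{(6)}+\Sigma LV^{(7)}\in L^2.$$

The two summands are the even and odd parts of $r$, so $(j,r)$ determines $(V,P)$. In these coordinates, (11) is equivalent to (6) together with

$$\partial_zr=\Sigma r'+N(z,j,r),\qquad r(z,0)=L\,\mathrm d_zx_3,\qquad r(0,\cdot)\text{ odd},\tag{12}$$

and $p_k(0)=0$. Here

$$N=L\big(G[Z]-\Lambda^{-1}V''\big)^{(6)}+(\mathrm d_zL)P^{(6)}+\mathrm d_z(\Sigma L)V^{(7)},$$

where the total derivatives are expressed through $j$ by (6).

Indeed, the odd and even parts of the transport equation say that $\partial_zV-P$ and $\partial_zP-G[Z]$ are even polynomials in $\xi$ of degrees at most six and four. Their seven coefficients vanish exactly when (6) and the second equation in (12) hold.

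For $(z,j)$ in compact sets, $N$ has the following properties.

- **(N1)** It is continuous with values in $L^2$, causal, and Lipschitz in $r$ on bounded sets.
- **(N2)** If $r=\tilde r$ on $[-b,b]$ and $a\le\sqrt2\,b$, then $\|N(r)-N(\tilde r)\|_a\le C\|r-\tilde r\|_a$, where $C$ depends only on a bound for $\|r\|_b$.
- **(N3)** $N(\xi)=B^+r(\xi)+B^-r(-\xi)+N_0(\xi)$, where the matrices $B^\pm(z,j,\xi)$ are continuous and $N_0(z,j,r)$ is continuous with values in $C[-M,M]$.

Properties (N1) and (N3) follow from (10) and $TDV=\xi V'/2$. For (N2), note that a product of two increments vanishing on $[-b,b]$ vanishes on $[-a,a]$. Thus $N$, restricted to $[-a,a]$, is affine in the values of $r$ outside $[-b,b]$. Its Lipschitz constant is the one at the extension of $r|_{[-b,b]}$ by zero.

A solution of (11) on $\Delta[a]$ will mean a solution of (6), (12) and $p_k(0)=0$ with $j\in H^1$ and with $r$, extended by zero, continuous in $z$ with values in $L^2$. Wherever the characteristics stay in the region,

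$$r_i(z,\xi)=r_i(0,\xi+\phi_i(z))+\int_0^zN_i\big(\zeta,\xi+\phi_i(z)-\phi_i(\zeta)\big)\,\mathrm d\zeta,\tag{13}$$

where $N(\zeta,\cdot)$ abbreviates $N(\zeta,j(\zeta),r(\zeta,\cdot))$. By Minkowski's inequality, (13) defines the trace $r(\cdot,0)$ and bounds it in $L^2(0,z)$ by $C(\|r(0,\cdot)\|+\int_0^z\|N(\zeta,\cdot)\|\,\mathrm d\zeta)$.

### C. Dynamic Extension

The $i$th characteristics are the curves $\xi+\phi_i(z)=c$. The plant state supplies data on those with $0\le c\le\ell_i$, and the controller has to supply the data for $c>\ell_i$. We therefore introduce

$$\mathcal Z=\{(x,g):x\in\mathcal X,\ g_i\in L^2(\ell_i(x),M),\ i=1,\dots,n\}.$$

Its topology is that of $H^7\times L^2$, with each $g_i$ extended by zero. Let $a_k=\ell_k-\phi_k$.

**Lemma 3.** *For each $(x,g)\in\mathcal Z$, there is exactly one solution of (11) on $\Delta[a_n]$ with $V(\cdot,0)=x$ and $h_iV^{(7)}(0,\cdot)=g_i$ on $(\ell_i,\ell_n)$. The corresponding $r\in C([0,1];L^2)$ depends continuously on $(x,g)$.*

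*Proof.* The profile $x$ determines $j$, the speeds $\sigma_i$ and the trace $r(\cdot,0)$. Only $r$ is unknown. To each component $i$ and each point, with $c=\xi+\phi_i(z)$, we attach a path leading from the data to that point:

- If $0\le c\le\ell_i$, follow the characteristic from its intersection with $\xi=0$.
- If $c>\ell_i$, follow it from $(0,c)$, where $r_i=\sigma_i(0)g_i(c)$.
- If $c<0$, take the path to $(0,-c)$, change sign, and continue from $(0,c)$.

Integration along these paths gives an equivalent equation

$$r=r^0+\mathcal I N(r),\tag{14}$$

where $r^0\in C([0,1];L^2)$ is known and $\mathcal I$ is linear.

We solve (14) on growing regions $\Delta[a]$. In stage $1$, $a=\min(b,a_1)$ with $b>0$. In stage $k=2,\dots,n$, $a$ is a convex combination of $a_{k-1}$ and $a_k$.

Each of these regions contains the paths of its points. For $\xi<0$, both $z$ and $|\xi|$ decrease backward along a path, and $a$ is nonincreasing. For $\xi>0$ in stage $k$, there are three cases.

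1. If $i\ge k$, then $c\le\ell_i$. Backward along the path, $z$ increases and $\xi$ falls at the rate $\sigma_i\ge|\mathrm d_za|$.
2. If $i<k$ and $c>\ell_i$, then backward along the path $z$ decreases and $\xi$ grows at the rate $\sigma_i\le|\mathrm d_za|$.
3. If $i<k$ and $c\le\ell_i$, the path lies in $\Delta[a_i]\subset\Delta[a_{k-1}]$.

For small $b$ in stage $1$, the paths have length $O(b)$. By Minkowski's inequality, $\mathcal I$ then has norm $O(b)$ in $C([0,1];L^2)$. By (N1), (14) is a contraction on a ball, whose radius can be prescribed as large as we wish before $b$ is chosen.

Suppose now that $r$ is known on $\Delta[a]$, and let $a\le\tilde a\le\sqrt2\,a$, with both functions in stage $k$. Set

$$\psi(z,\xi)=|\xi|+\tfrac12\big(\phi_{k-1}(z)+\phi_k(z)\big),\qquad\phi_0=0,\tag{15}$$

and use the norm $\sup_z\|e^{-\mu\psi}r(z,\cdot)\|_{\tilde a(z)}$.

The part of a path outside $\Delta[a]$ is a final segment, on which case 3 does not occur. Along it, $\psi$ grows at a rate bounded below by a positive constant per unit of $|\mathrm dz|$. Hence $\mathcal I$ has norm $O(1/\mu)$ on sources that vanish on $\Delta[a]$.

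By (N2), $N$ is globally Lipschitz on the set of continuations of $r$. Its constant in the weighted norm is independent of $\mu$, because

$$\|e^{-\mu|\xi|}f\|_{\tilde a}^2=e^{-2\mu\tilde a}\|f\|_{\tilde a}^2+\int_0^{\tilde a}2\mu e^{-2\mu b}\|f\|_b^2\,\mathrm db.\tag{16}$$

For large $\mu$, the contraction principle gives a unique continuation to $\Delta[\tilde a]$. Since $a_k/a_{k-1}$ is bounded, finitely many steps reach $\Delta[a_n]$.

The number of steps and all contraction constants can be chosen locally uniformly in $(x,g)$. The translations, changes of variable and interval cutoffs in (14) depend strongly continuously on $x$ as operators on $L^2$. Each fixed point therefore depends continuously on $(x,g)$. ∎

Define $w=\Psi(x,g)\in\mathcal A^7$ by

$$w=V(0,\cdot)\ \text{ on }[-\ell_n,\ell_n],\qquad h_iw^{(7)}=g_i\ \text{ on }(\ell_i,M).\tag{17}$$

The map $\Psi$ is continuous, and $w(0)=x(0)$. Since the speeds depend on the state, different solutions have to be compared in a weaker norm.

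**Lemma 4.** *Let $V$ be the solution belonging to $(x,g)\in\mathcal Z$, and let $\phi_i,h_i$ refer to it. Fix $k$ and $z_0\in(0,1]$, and put $a(z)=\phi_k(z_0)-\phi_k(z)$ for $z\le z_0$. Let $\tilde V$ also solve (11) on $\Delta[a]$. For small $|\tau|$, set*

$$Y=\tilde V-V-\tau DV,\qquad\varepsilon=\tau^2+|\tau|\sup_z|\tilde Z-Z|_{4,a(z)}.$$

*(a) If $k=n$, then*

$$\sup_z\big(|Y|_{5,a(z)}+|\partial_zY|_{4,a(z)}\big)\le C\big(\varepsilon+|Y(0,\cdot)|_{5,a(0)}\big).$$

*(b) For every $k$,*

$$|Y(0,\cdot)|_{5,a(0)}\le C\Big(\varepsilon+\sum_{m=0}^2\|Y^{(2m)}(\cdot,0)\|_{H^{5-2m}(0,z_0)}+\sum_{i<k}|h_iY(0,\cdot)|_{5,a(0)}\Big).$$

*The constant depends only on bounds for $r,\tilde r$ and on a compact set containing the values of $(z,j)$ and $(z,\tilde j)$.*

*Proof.* Let $\hat Z=Z+\tau DZ$, so that $\tilde Z-\hat Z=(Y,\partial_zY,DY)$. By Lemma 2, $\partial_z^2DV$ is the derivative of $G[\cdot]$ at $Z$ in the direction $DZ$. Using (9), we obtain

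$$
\begin{aligned}
\partial_z^2Y-\nabla G(Z_0)(\tilde Z-\hat Z)
={}&\big(\nabla G(\tilde Z_0)-\nabla G(\hat Z_0)\big)\tilde Z+K_1(\tilde Z)-K_1(\hat Z)\\
&+\big(\nabla G(\hat Z_0)-\nabla G(Z_0)\big)\tilde Z-\tau\nabla^2G(Z_0)\big(Z''(0),Z\big)\\
&+K_1(\hat Z)-K_1(Z)-\tau\,\mathrm dK_1(Z)\,DZ .
\end{aligned}
$$

For $b\le a(z)$, the first line on the right is bounded in $|\cdot|_{4,b}$ by $C|\tilde Z-\hat Z|_{3,b}$. The other two are bounded by $C\varepsilon$.

Define

$$r_Y=L\,\partial_zY^{(4)}+\Sigma LY^{(5)},\qquad j_Y=(Y,\partial_zY,Y'',\partial_zY'',Y^{(4)})(z,0).$$

As in (12), $r_Y(0,\cdot)$ is odd, $r_Y(z,0)=L\,\mathrm d_zY^{(4)}(z,0)$, and

$$\partial_zr_Y=\Sigma r_Y'+f,\qquad \|f\|_b\le C\big(\|r_Y\|_b+|j_Y|+\varepsilon\big).$$

The $z$-derivatives of the first four entries of $j_Y$ obey the same bound as $f$.

For (a), use (13) and the trace bound following it. They bound $e(z)=\|r_Y\|_{a(z)}+|j_Y(z)|$ by $C(e(0)+\varepsilon+\int_0^ze)$. Gronwall's inequality gives the claim.

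For (b), the right-hand side of the asserted estimate bounds $j_Y$, the trace $r_Y(\cdot,0)$, and the components $i<k$ of $r_Y(0,\cdot)$. Integrate the components $i<k$ from $z=0$, and the others along the paths of Lemma 3. The function (15) increases at a positive rate along all these paths. By (16), the contribution of $r_Y$ to $f$ can be absorbed in the weighted norm for large $\mu$. ∎

**Proposition 2.** *The map $\Psi$ is a homeomorphism from $\mathcal Z$ onto an open set $\Omega\subset\mathcal A^7$.*

*Proof.* Suppose that two states have the same image. Let $[0,z_1]$ be the largest interval on which $j=\tilde j$. If $z_1<1$, both solutions are defined on the triangle of Lemma 4(a) for some $z_0>z_1$. That lemma with $\tau=0$ shows that they coincide there, a contradiction. Thus the profiles agree, and (17) gives $g=\tilde g$.

It remains to invert $\Psi$ continuously near a given $w^*=\Psi(x^*,g^*)$. Let $j^*,r^*,a_n^*$ belong to this state. For $w$ near $w^*$, put

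$$j_w=\big(w(0),0,w''(0),0,w^{(4)}(0),0,w^{(6)}(0)\big),\qquad r_w=(\Sigma L)(0,j_w)\,w^{(7)},$$

with $r_w$ extended by zero. For continuous $j$ with $\|j-j^*\|_\infty\le\epsilon$, consider on $[0,1]\times\mathbb R$ the semilinear problem

$$\partial_zr=\Sigma(z,j)r'+\mathbf 1_{\{|\xi|\le a_n^*(z)+\delta\}}N(z,j,r),\qquad r(0,\cdot)=r_w.$$

For $(j,w,\delta)=(j^*,w^*,0)$, it has a solution on $[0,1]$, equal to $r^*$ on $\Delta[a_n^*]$. By (N1), (13), Gronwall's inequality and strong continuity of translations and cutoffs, the solution persists for all nearby parameters. It is bounded and continuous in them, and so is its trace $r(\cdot,0)\in L^2$. Fix sufficiently small $\epsilon,\delta>0$.

Insert $j$ and this trace into the right-hand sides of (6) and of $\mathrm d_zx_3=L^{-1}r(z,0)$, and integrate from $j_w$. The result $\hat j$ is bounded in $H^1$. Project each $\hat j(z)$ onto the closed $\epsilon$-ball around $j^*(z)$. This defines a continuous compact self-map of the set of admissible $j$. By Schauder's theorem, it has a fixed point.

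As $w\to w^*$, every sequence of fixed points has a subsequence converging to a fixed point for $w^*$. Up to the first $z$ at which $\hat j$ reaches the boundary of the ball, this limit gives a solution of (11). By Lemma 4(a), it equals $j^*$ there. The boundary is thus never reached, and the limit is $j^*$.

Consequently, for $w$ close to $w^*$, the projection is inactive and $j$ is close to $j^*$. Its profile $x=x_0$ lies in $\mathcal X$, and its triangle $\Delta[a_n]$ lies in $\Delta[a_n^*+\delta]$. With $g$ defined by (17), uniqueness in Lemma 3 gives $\Psi(x,g)=w$. Finally, convergence of the traces gives $j\to j^*$ in $H^1$, so $(x,g)\to(x^*,g^*)$. ∎

### D. Linearizing Controller

The feedback has to match the highest derivatives at $\xi=\ell_i$. These have no traces in $\mathcal Z$, but the following combination of them does.

**Lemma 5.** *There are $\beta_i,\gamma_i\in C[0,1]$ with $\gamma_i>0$, depending continuously on $(x,g)\in\mathcal Z$, such that $w=\Psi(x,g)$ satisfies*

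$$(L\,\mathrm d_zx_3)_i(z)=\gamma_i(z)\,h_iw^{(7)}(\phi_i(z))+\beta_i(z)\quad\text{for almost all }z.\tag{18}$$

*Proof.* Follow the $i$th characteristic $\xi(\zeta)=\phi_i(z)-\phi_i(\zeta)$ from $\zeta=0$ to $\zeta=z$. By (N3), $r_i$ obeys a scalar linear equation along it, with coefficient $B_{ii}^+$. Variation of constants gives (18) with

$$\gamma_i(z)=\sigma_i(0)\exp\int_0^zB_{ii}^+\,\mathrm d\zeta .$$

The contribution of $N_0$ to $\beta_i$ is continuous as claimed. The other contributions have the form

$$\int_0^z\chi(z,\zeta)\,r_m\big(\zeta,\pm\xi(\zeta)\big)\,\mathrm d\zeta,$$

where $\chi$ is continuous, and either $m\ne i$ or the sign is negative. Insert (13). Each such integral becomes a superposition of terms

$$\int_{z_1}^z\chi(z,\zeta)\,f\big(\pm\xi(\zeta)+\phi_m(\zeta)-\phi_m(z_1)\big)\,\mathrm d\zeta,$$

with $f=N_m(z_1,\cdot)$, or with $z_1=0$ and $f=r_m(0,\cdot)$.

The argument of $f$ has the $\zeta$-derivative $\sigma_m\mp\sigma_i$, which never vanishes by (A2). After a substitution, each term is the inner product of $f$ with a bounded function that depends continuously, in $L^2$, on $z$, $z_1$ and $x$. Lemma 3 now gives the asserted continuity. ∎

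The controller has the distributed states $\eta_i(\cdot,t)\in H^1(\ell_i(x(t)),M)$ and the integrator states $u,\dot u,\ddot u$. Evaluate $w=\Psi(x,\eta')$, $\beta_i$ and $\gamma_i$ at the current value of $(x,\eta')$, and set $\alpha_i=h_iw^{(6)}(\ell_i)$. The controller is

$$\partial_t\eta_i=\eta_i''+\dot h_iw^{(6)},\qquad \ell_i(x(t))<\xi<M,\tag{19a}$$

$$\eta_i(\ell_i,t)=\alpha_i,\tag{19b}$$

$$\eta_i'(M,t)=h_iv(t),\tag{19c}$$

$$\big(L|_{z=1}\,\dddot u\big)_i=\gamma_i(1)\,\eta_i'(\ell_i,t)+\beta_i(1).\tag{19d}$$

Here $\dot h_i$ is the function of $j(0)$ given by the chain rule. If $\Lambda$ in (1) is diagonal, the $h_i$ can be taken to be the unit rows, and (19a) is the plain heat equation.

*Remark 1.* The control law is not circular. Its coefficients are continuous on $H^7\times L^2$, whereas the quantity it prescribes, $\dddot u=\partial_z\partial_t^3x(1,t)$, is a trace of order seven. Such a trace is not determined by an $H^7$ state.

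A *closed-loop state* is a pair $(x,\eta)$ with $(x,\eta')\in\mathcal Z$ that satisfies (19b). These states carry the topology of $\mathcal Z$, and the integrator states are the compatible values $p_0(1),p_1(1),p_2(1)$.

A *closed-loop solution* is a continuous curve of such states for which $\partial_zx_3$ and the $\eta_i'$ are jointly continuous up to the boundary for $t>0$, and which satisfies (1) and (19). Equation (19a) is understood in the sense of distributions.

**Theorem 1 (Exact linearization and decoupling).** *Assume (A1)–(A3) and let $M>0$.*

*(i) Every compatible $H^7$ profile with $\ell_n(x)<M$, that is, every $x\in\mathcal X$, is part of a closed-loop state, and $\eta'$ may be chosen freely. The map $(x,\eta)\mapsto w=\Psi(x,\eta')$ is a homeomorphism from the set of all closed-loop states onto the open set $\Omega\subset\mathcal A^7$. It satisfies $w(0)=x(0)$.*

*(ii) For continuous $v$, a curve of closed-loop states solves (1), (19) if and only if its image solves the linear decoupled system (4).*

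*(iii) Each closed-loop state and each continuous $v$ determine a unique maximal closed-loop solution. It exists exactly until the corresponding solution of (4) first leaves $\Omega$.*

*Proof.* Condition (19b) says that $\eta_i=h_iw^{(6)}$ on $[\ell_i,M]$. It determines $\eta$ from $(x,\eta')$, so (i) is Proposition 2. Part (iii) follows from (i) and (ii).

For (ii), take a continuous curve of closed-loop states and fix $t>0$ and $z_0<1$. Let $V$ and $\tilde V$ be the solutions of Lemma 3 at the times $t$ and $t+\tau$. For small $|\tau|$, both are defined on the triangles of Lemma 4, and continuity gives $\varepsilon=o(\tau)$. The data in that lemma are

$$
\begin{aligned}
Y(0,\cdot)&=w(t+\tau)-w(t)-\tau w''(t),\\
Y^{(2m)}(\cdot,0)&=x_m(t+\tau)-x_m(t)-\tau x_{m+1}(t).
\end{aligned}\tag{20}
$$

*From the target to the closed loop.* If $w$ solves (4), the first expression in (20) is $o(\tau)$ in $\mathcal A^5$. Lemma 4(a) yields $\partial_tx=x_1=F(z,x,\partial_zx,\partial_z^2x)$ for $z<1$, and by continuity on $[0,1]$.

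The functions $\eta_i=h_iw^{(6)}$ satisfy (19a)–(19c). By (18), $\partial_zx_3$ is continuous for $t>0$. By (7), $u=\partial_zx(1,t)$ then satisfies $\dddot u=\partial_zx_3(1,t)$. Evaluating (18) at $z=1$ gives (19d).

*From the closed loop to the target.* Let $(x,\eta)$ be a closed-loop solution. For $t>0$, (18) shows that $h_iw^{(7)}$ is jointly continuous for $0\le\xi\le\ell_i$. By (19d), its limit at $\ell_i$ is $\eta_i'(\ell_i,t)$. Hence $w^{(7)}$ is continuous for $0\le\xi\le M$, and $w^{(7)}(M,t)=v(t)$.

We show by induction on $k$ that, for all $t>0$,

$$h_k(t)\big(w(t+\tau)-w(t)-\tau w''(t)\big)=o(\tau)\quad\text{in }\mathcal A^5.\tag{21}$$

Assume this for all indices below $k$. By (7), the second expression in (20) is $o(\tau)$ in $H^{5-2m}$. Lemma 4(b) applies for every $z_0<1$ and gives $\partial_tw=w''$ for $|\xi|<\ell_k(x(t))$. The distribution

$$e=\partial_t(h_kw)-h_kw''-\dot h_kw$$

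therefore vanishes in this region.

By (19a), $e^{(6)}$ also vanishes for $\ell_k<|\xi|<M$. The curves $\xi=\pm\ell_k(x(t))$ are $C^1$ by (7), and both $h_kw^{(6)}$ and $h_kw^{(7)}$ are continuous across them. Thus $e^{(6)}$ has no part supported on these curves and vanishes everywhere.

So $e$ is a polynomial in $\xi$ that vanishes near $\xi=0$, which forces $e=0$. It follows that $h_kw$ is $C^1$ in time with values in $\mathcal A^5$, with derivative $h_kw''+\dot h_kw$. Since $h_k$ is $C^1$ and $w$ is continuous, this gives (21).

The rows $h_k$ form a basis. Hence $\partial_tw=w''$ on the whole interval. ∎

Control design for (1) now reduces to design for (4) under the state constraint $w\in\Omega$. In particular, one linear gain serves all plants and all set points.

**Corollary 1.** *For each $\mu>0$ there is a bounded linear map $\mathcal K:\mathcal A^7\to\mathbb R^n$, depending only on $n$, $M$ and $\mu$, with the following property. Let $x^*$ be an equilibrium of a plant satisfying (A1)–(A3), with $\ell_n(x^*)<M$. Then (19) with $v=\mathcal K(w-x^*(0))$ makes $(x^*,0)$ locally asymptotically stable. Every solution whose linear trajectory stays in $\Omega$ satisfies $\|x(\cdot,t)-x^*\|_{C^1}=O(e^{-\mu t})$.*

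*Proof.* The function $V(z,\xi)=x^*(z)$ solves (11). Thus $\Psi(x^*,0)$ is the constant $x^*(0)$, an interior point of $\Omega$.

In the coordinates $(y,\dot y,\ddot y,w^{(6)})$, the adjoint eigenvectors of a channel of (4) are $(0,0,0,\cos(k\pi\xi/M))$, $k\ge0$. None vanishes at $\xi=M$. By the Hautus test, the finitely many modes with decay rate at most $\mu$ can be moved by a bounded feedback $\mathcal K$. This gives $|w-x^*(0)|_7=O(e^{-\mu t})$.

Stability follows from Theorem 1. For the rate, apply Lemma 4(a) with $\tau=0$, $z_0=1$ and $\tilde V=x^*$. Its constant is uniform on the compact closure of the trajectory. ∎

## IV. EXAMPLES

Three examples with $Q_0=Q_1=0$ show the scope and the limits of the result.

### A. Nonlinear Heat Conduction

Consider $\partial_tx=\partial_z(k(x)\partial_zx)$, with $k$ positive, analytic and nonconstant on an interval. Every constant $c$ in this interval is an equilibrium, with diffusion length $k(c)^{-1/2}$. By Proposition 1, no static or finite-dimensional controller with a well-posed loop gives a nonzero linear input-output behavior on any interval of set points, however short.

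Theorem 1 achieves such a behavior with three integrators and one heat equation on

$$\int_0^1k(x(z,t))^{-1/2}\,\mathrm dz<\xi<M.$$

Since $n=1$, the coefficients $\alpha$, $\beta$ and $\gamma$ depend on $x$ only.

### B. Curve Shortening

For $\partial_tx=\partial_z^2x/(1+(\partial_zx)^2)$, the diffusion length is the arc length of the graph. For $c\ne0$, equation (11) has the exact solution

$$V(z,\xi)=-c^{-1}\log\cos(cz)+c\,\xi^2/2.$$

The translating solution $x=ct-c^{-1}\log\cos(cz)$ is therefore mapped to the heat polynomial $w=ct+c\xi^2/2$.

By Lemma 4(a), $c\xi^2/2$ belongs to $\Omega$ if and only if $|c|<\pi/2$ and $\int_0^1\sec(cz)\,\mathrm dz<M$. Thus $\Omega$ is in general a proper subset of $\mathcal A^7$, however large $M$ is.

### C. Cross-Diffusion

The Keller–Segel system

$$\partial_t\rho=d_1\partial_z^2\rho-\partial_z(\rho\,\partial_zc),\qquad \partial_tc=d_2\partial_z^2c+\rho-c$$

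with $d_1>d_2>0$ satisfies (A1)–(A3). The rows of $L$ are $(d_1-d_2,-\rho)$ and $(0,1)$, and the diffusion lengths are constant. For $M>d_2^{-1/2}$, a single controller therefore linearizes and decouples the system on all compatible $H^7$ states, regardless of their size.

## V. CONCLUDING REMARKS

Under (A1)–(A3), a dynamic extension on state-dependent intervals makes a fully actuated nonlinear parabolic system equivalent to decoupled linear heat equations with input integrators, restricted to an open set of states. The controller absorbs the variation of the diffusion lengths, which static and finite-dimensional feedback with a well-posed loop cannot do.

The theorem does not assert global stabilization, because a linear trajectory may leave $\Omega$. It also uses the full state in $H^7$, whereas the linear design in [14] needs much less regularity and no integrators. The order seven comes from the expansion (10), and we do not claim that it is minimal. Lower regularity, multiple or complex eigenvalues of the diffusion matrix, and the numerical approximation of (19) remain open.
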